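# Do Factorized Inputs Generalize Better?

Claude

*Autonomous unpublished manuscript*

## Abstract

Input compression bounds relate the number of samples needed for generalization to the entropy $H$ of the input. The typicality heuristic behind them predicts $2^H$ samples, while the worst case at error $\epsilon$ is about $2^{H/\epsilon}$. The heuristic assumes that the input factorizes into many local components, and this paper determines what that assumption is worth. For inputs of subexponential size with a dependency graph of degree at most $\Delta$, the worst-case sample complexity as $H\to\infty$ is shown to be

$$2^{(1+o(1))H/(\epsilon+(1-\epsilon)\gamma)},\qquad \gamma=\Theta\!\left(\frac{\ln\Delta}{\Delta}\right).$$

Thus factorization caps the factor $1/\epsilon$ in the exponent at order $\Delta/\ln\Delta$, and no better cap is possible. The lower bound comes from an embedding theorem: every distribution on bit strings becomes factorized after appending an $O(\ln\Delta/\Delta)$ fraction of random bits and applying one fixed invertible linear map. When the components must be single bits, the optimal fraction for an invertible embedding is $\Theta(\ln^2\Delta/\Delta)$.

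**Keywords:** Compressed Representation; Sample Complexity; Typicality; Dependency Graph.

## 1. Introduction

A central argument in the Information Bottleneck account of learning is that an input of entropy $H$ effectively takes $2^H$ values, so that about $2^H$ samples suffice for generalization (Shwartz-Ziv et al., 2019; see also Galloway et al., 2022). The argument appeals to typicality, which is expected to hold when the input consists of many local components.

Hafez-Kolahi, Kasaei and Soleymani-Baghshah (2019) showed that entropy alone does not justify this count. They gave a sample complexity bound with leading factor $2^{6H/\epsilon}$, and heavy tailed inputs with a lower bound of the form $2^{(H-1)/\epsilon}$. The results of Han et al. (2015) on the empirical distribution identify $H/\epsilon$ as the correct exponent. Later, Kawaguchi et al. (2023) obtained bounds that also cover learned encoders. Their bounds contain distribution-dependent factors and do not determine a worst-case exponent.

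In their appendix, Hafez-Kolahi et al. ask whether factorization improves the Markov estimate responsible for the factor $1/\epsilon$, and what the tight bound would be. For i.i.d. components they improve a tail probability from $\epsilon$ to $1-e^{-\epsilon}$, and conclude that little is gained. However, their atypical example has $2^{30}$ components and only a few dozen bits of entropy. This leaves open inputs whose size is not exponential in their entropy, as well as inputs whose neighboring components are dependent.

We study this remaining case using dependency graphs, the standard model of local dependence. Janson (2004) bounded sums of such variables through colorings. A coloring argument gives the exponent $(\Delta+1)H$ for our problem. Zhang et al. (2019) bounded Lipschitz functions through approximations of the graph by forests. Typicality is also known under other assumptions, such as log-concavity (Bobkov and Madiman, 2011). To our knowledge, no earlier work determines how the sample complexity exponent depends on the degree.

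Several ingredients have precedents. Our embedding uses the coset encoding of Ozarow and Wyner (1984) and the unique-neighbor argument of Sipser and Spielman (1996). Linear spaces of vectors with connected supports were studied by van der Holst et al. (1995). Austin et al. (2023) used sparse codes to obtain unusual entropy behavior in ergodic theory. The order $\ln\Delta/\Delta$ is familiar as the density at which two vertex sets with no edges between them can be guaranteed (Axenovich et al., 2021).

Section 2 lists the results and Section 3 fixes notation. Section 4 proves the upper bound, and Section 5 the matching lower bound. Binary inputs are treated in Section 6, and Section 7 discusses what remains open.

## 2. Summary of Contributions

1. **A sample complexity bound for factorized inputs.** At degree $\Delta$, the exponent is at most $(1+o(1))H/(\epsilon+(1-\epsilon)p_\Delta)$, where $p_\Delta\sim\ln\Delta/\Delta$ (Theorem 5). This improves on $H/\epsilon$ and, for large $\Delta$, on the coloring bound.

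2. **Hard factorized learning problems.** Every distribution on bit strings can be embedded in a factorized one at a small cost in entropy (Theorem 9). Consequently, the upper bound is tight up to an absolute constant multiplying $p_\Delta$ (Theorem 10). Up to the same constant, we also determine which continuous learning curves can occur (Corollary 11).

3. **The cost of binary components.** An invertible embedding into single bits, linear or not, costs one more factor of order $\ln\Delta$, and this is attained (Theorem 12).

## 3. Definitions

The input is $X=(X_v)_{v\in V}$ with law $\rho$ and entropy $H$. There are $L=|V|$ components, each taking at most $q\ge2$ values. Entropies and $\log$ are in base 2, and $\ell=\log(Lq)$. For $A\subseteq V$ write

$$\imath(x_A)=-\log\Pr(X_A=x_A),\qquad h(A)=\sum_{v\in A}H(X_v).$$

**Definition 1 (Factorized input).** Two vertex sets of a graph $G$ on $V$ are *separated* if they are disjoint and no edge joins them. The input *factorizes over* $G$ if $X_A$ and $X_B$ are independent for all separated $A,B$. It is *$\Delta$-factorized* if this holds for some $G$ of maximum degree at most $\Delta$.

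Such a graph has a proper coloring with $\Delta+1$ colors. The components of one color are mutually independent, so

$$h(V)\le(\Delta+1)H.\tag{1}$$

Labels are binary. Let $R$ be the true zero-one risk, and $R_S$ the empirical risk on a set $S$ of $N$ i.i.d. samples. Fix $\delta\in(0,1)$ throughout. As in Hafez-Kolahi et al., the *sample complexity* $N^*(\epsilon)$ is the least positive integer such that

$$\Pr\{|R(f_S)-R_S(f_S)|\ge\epsilon\}\le\delta$$

for all $N\ge N^*(\epsilon)$, all conditional label distributions, and all learning algorithms $S\mapsto f_S$.

**Definition 2 (Worst-case exponent).** A sequence of inputs is *subexponential* if $\ell/H\to0$. The number $\alpha(\Delta,\epsilon)$ is the supremum of $\limsup\,(\log N^*(\epsilon))/H$ over subexponential sequences of $\Delta$-factorized inputs.

The typicality heuristic predicts $\alpha=1$, and the bound without factorization is $\alpha\le1/\epsilon$.

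Besides Hoeffding's inequality, four standard inequalities are used. The first is from Chung et al. (1986), and the others can be found in Boucheron et al. (2013).

- *Shearer.* If a random set $A$ contains each vertex with probability $p$, then $\mathbb E_AH(Y_A)\ge pH(Y)$ for every discrete vector $Y$.
- *Harris.* Increasing events of independent real variables satisfy $\Pr(\bigcap_iE_i)\ge\prod_i\Pr(E_i)$.
- *Efron–Stein.* A function of independent variables satisfies $\operatorname{Var}f\le\frac12\sum_u\mathbb E(f-f^{(u)})^2$, where $f^{(u)}$ is obtained by resampling variable $u$.
- *McDiarmid.* If each of $N$ independent variables affects $f$ by at most $1/N$, then $\Pr(f\ge\mathbb Ef+t)\le e^{-2Nt^2}$.

## 4. Sample Complexity Bound

We first outline the argument. The information content $\imath(X)$ of a factorized input need not concentrate, as Section 5 will show. We therefore replace it by the average information in a random set of components. Two separated random sets with the same law carry nearly equal amounts of information, and these amounts are independent. Both must then be nearly constant. Shearer's inequality converts this into a bound on the number of probable inputs, at a cost equal to the inverse density of the sets.

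The first lemma is the usual reduction of learning to counting. Define

$$K(\epsilon)=\min\{|\Omega|:\rho(\Omega^c)\le\epsilon\}.$$

**Lemma 1.** *For $0<\eta<\epsilon<1$,*

$$K(\epsilon)\le N^*(\epsilon)\le\left\lceil\frac{K(\epsilon-\eta)+\ln(1/\delta)}{\eta^2}\right\rceil.$$

*If $\epsilon<1/2$ and $N<K(2\epsilon)$, then every algorithm has expected error greater than $\epsilon$ for some deterministic labeling.*

*Proof.* If $N<K(\epsilon)$, the unseen inputs always have mass greater than $\epsilon$. Let all labels be 1, and let the algorithm predict 1 only on the training inputs. Its generalization gap is the unseen mass, which proves the first inequality. Under a uniformly random labeling, any algorithm errs on half of the unseen mass in expectation. This proves the last claim.

For the upper bound, let $P$ and $\hat P$ be the true and empirical laws of the labeled example. The gap is at most $d_S=\sum_{x,y}(P-\hat P)_+$. If $\Omega$ attains $K=K(\epsilon-\eta)$, then

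$$\mathbb Ed_S\le\rho(\Omega^c)+\frac12\sum_{x\in\Omega,\,y}\sqrt{\frac{P(x,y)}N}\le\epsilon-\eta+\sqrt{\frac K{2N}}.$$

Apply McDiarmid's inequality with $t=\sqrt{\ln(1/\delta)/(2N)}$, and note that $\sqrt{K/(2N)}+t\le\sqrt{(K+\ln(1/\delta))/N}$. ∎

The next lemma controls the information added by a few components.

**Lemma 2.** *Let $D,F\subseteq V$ be disjoint, with $|D|\le b$ and $b\ge1$. Then $\xi=\imath(X_{D\cup F})-\imath(X_F)$ is nonnegative, and*

$$\mathbb E\xi^2\le2b\ell\,h(D)+9/L.$$

*Proof.* The variable $\xi$ is minus the logarithm of the conditional probability of $X_D$ given $X_F$. Hence $\xi\ge0$ and $\mathbb E\xi\le h(D)$. Since $X_D$ takes at most $q^b$ values,

$$\Pr(\xi>b\ell+t)\le q^b2^{-b\ell-t}\le2^{-t}/L.$$

Integration gives $\mathbb E(\xi-b\ell)_+^2\le2/(L\ln^22)$. Now use $\xi^2\le2b\ell\xi+2(\xi-b\ell)_+^2$. ∎

We now construct the two random sets. For $\Delta\ge1$, let $p_\Delta\in(0,1/2)$ be the solution of

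$$(1-p)^\Delta=2p.$$

Taking logarithms shows that $p_\Delta\sim\ln\Delta/\Delta$ as $\Delta\to\infty$.

**Lemma 3 (Balanced separated sets).** *Let $G$ have maximum degree at most $\Delta$. There are independent variables $\omega=(\omega_v)_{v\in V}$ and sets $A(\omega),B(\omega)$ such that:*

1. *$A$ and $B$ are always separated;*
2. *they have the same law, and $\Pr(v\in A)=p_\Delta$ for every $v$;*
3. *changing $\omega_u$ changes $A$ only inside the ball $D_u$ of radius $\Delta$ around $u$.*

*Proof.* Color $G$ properly with $1,\dots,\Delta+1$, and process the vertices in order of color. Let $\omega_v$ equal $+1$ and $-1$ with probability $\pi_v$ each, and $0$ otherwise. The numbers $\pi_v$ are chosen below. Define

$$\sigma_v=\begin{cases}+1&\text{if }\omega_v=+1\text{ and }\sigma_u\ge0\text{ for all earlier neighbors }u,\\-1&\text{if }\omega_v=-1\text{ and }\sigma_u\le0\text{ for all earlier neighbors }u,\\0&\text{otherwise.}\end{cases}$$

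Put $A=\{v:\sigma_v=1\}$ and $B=\{v:\sigma_v=-1\}$. Neighbors never receive opposite signs, which gives property 1. Influence travels only along paths of increasing color, which gives property 3. Replacing $\omega$ by $-\omega$ exchanges the two sets, so they have the same law.

By induction, each $\sigma_v$ is a nondecreasing function of $\omega$. Suppose that every vertex processed before $v$ has each sign with probability $p=p_\Delta$. By Harris's inequality,

$$a_v:=\Pr(\sigma_u\ge0\text{ for all earlier neighbors }u)\ge(1-p)^\Delta=2p.$$

We may therefore set $\pi_v=p/a_v\le1/2$. Since $\omega_v$ is independent of the earlier signs, $\Pr(v\in A)=\pi_va_v=p$. ∎

For a $\Delta$-factorized input, take $\omega$ independent of $X$. On the support of $\rho$ define

$$J(x)=\mathbb E_\omega\,\imath(x_A),$$

and put $\nu=4(\Delta+1)^{2\Delta+1}\ell H+18$. For fixed $\Delta$ we have $\sqrt\nu=o(H)$ along every subexponential sequence.

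**Lemma 4.** *The function $J$ has the following properties:*

- *(a) $J(x)\le\imath(x)$;*
- *(b) $|\{x:J(x)\le\tau\}|\le2^{\tau/p_\Delta}$ for every $\tau$;*
- *(c) $\operatorname{Var}J(X)\le\nu$.*

*Proof.* Part (a) holds because $\Pr(X_A=x_A)\ge\rho(x)$.

For (b), let $Y$ be uniform on $\Omega=\{J\le\tau\}$, which we may assume nonempty. Entropy is at most cross-entropy, so Shearer's inequality gives

$$p_\Delta\log|\Omega|\le\mathbb E_AH(Y_A)\le\mathbb E_A\mathbb E_Y\,\imath(Y_A)=\mathbb EJ(Y)\le\tau.$$

For (c), write $I_A=\imath(X_A)$ and $I_B=\imath(X_B)$. Each ball $D_u$ has at most $b=(\Delta+1)^\Delta$ vertices, and each vertex lies in at most $b$ balls.

Resampling $\omega_u$ turns $A$ into a set $A'$ with $A\setminus D_u=A'\setminus D_u=:F$. Thus $I_A-I_{A'}=\xi-\xi'$, where $\xi=I_A-\imath(X_F)$ and $\xi'=I_{A'}-\imath(X_F)$. Both are nonnegative, so $(\xi-\xi')^2\le\xi^2+\xi'^2$. Conditionally on the two sets, Lemma 2 applies to each of them.

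Apply the Efron–Stein inequality in $\omega$ for fixed $X$, and then average over $X$. Using (1),

$$\mathbb E(I_A-J)^2\le\sum_u\left(2b\ell\,h(D_u)+\frac9L\right)\le2b^2(\Delta+1)\ell H+9=\frac\nu2.$$

The same bound holds for $I_B$, because $B$ has the law of $A$. Hence $\mathbb E(I_A-I_B)^2\le2\nu$.

For fixed $\omega$, the sets are separated, so $I_A$ and $I_B$ are independent. Therefore

$$2\nu\ge\mathbb E_\omega\big[\operatorname{Var}(I_A\mid\omega)+\operatorname{Var}(I_B\mid\omega)\big]\ge2\operatorname{Var}J,$$

where the last step is convexity of the variance. ∎

**Theorem 5 (Sample complexity of factorized inputs).** *For every $\Delta$-factorized input and every $\epsilon\in(0,1)$,*

$$\log K(\epsilon)\le\frac{H+2\sqrt{\nu/\epsilon}}{\epsilon+(1-\epsilon)p_\Delta},\tag{2}$$

$$p_\Delta\log K(\epsilon)\le\log K(1-\epsilon)+3\sqrt{\nu/\epsilon}+\log(2/\epsilon).\tag{3}$$

*In particular, $\alpha(\Delta,\epsilon)\le1/(\epsilon+(1-\epsilon)p_\Delta)$.*

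*Proof.* Let $\mu=\mathbb EJ$ and $\Lambda=\log K(\epsilon)$. By Chebyshev's inequality, the set $\{J\le\mu+\sqrt{\nu/\epsilon}\}$ misses mass at most $\epsilon$. Lemma 4(b) then gives

$$p_\Delta\Lambda\le\mu+\sqrt{\nu/\epsilon}.\tag{4}$$

Fewer than $K(\epsilon)$ points have probability greater than $1/K(\epsilon)$. Hence the event $E=\{\imath(X)\ge\Lambda\}$ has probability $\epsilon'>\epsilon$. Using $\imath\ge J$ outside $E$, and then (4),

$$\begin{aligned}H&\ge\epsilon'\Lambda+\mathbb E[J\mathbf 1_{E^c}]\ge\epsilon'\Lambda+(1-\epsilon')\mu-\sqrt\nu\\&\ge\big(\epsilon'+(1-\epsilon')p_\Delta\big)\Lambda-2\sqrt{\nu/\epsilon}.\end{aligned}$$

The coefficient of $\Lambda$ increases with $\epsilon'$, which proves (2).

Next, put $t=\sqrt{2\nu/\epsilon}$. Since $\rho(x)\le2^{-J(x)}$, every set $\Omega$ of mass at least $\epsilon$ satisfies

$$\epsilon\le\Pr(J<\mu-t)+|\Omega|2^{t-\mu}\le\epsilon/2+|\Omega|2^{t-\mu}.$$

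Thus $\mu\le\log K(1-\epsilon)+t+\log(2/\epsilon)$. Together with (4), this gives (3).

For the last assertion, apply (2) at $\epsilon-\eta$ and use Lemma 1. Pass to the limit along the sequence, and then let $\eta\to0$. ∎

### Remark 1: When Typicality Is Correct

Under either of two stronger assumptions, the heuristic value $2^H$ is right.

**Proposition 6.** *A subexponential sequence satisfies $\log N^*(\epsilon)=(1+o(1))H$ for every $\epsilon\in(0,1)$ in each of the following cases, with $k$ and $d$ fixed.*

- *(a) The components are functions of independent latent variables. Each component uses at most $k$ of them, and each of them is used by at most $k$ components.*
- *(b) $V\subset\mathbb Z^d$, and the input factorizes over the graph joining sites at $\ell_\infty$ distance at most $k$.*

The proof uses standard arguments and is given in Appendix A. Part (a) shows that exponential size is necessary for atypical i.i.d. examples of large entropy. The proposition also shows that a hard subexponential example cannot be locally generated or confined to a pixel grid.

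## 5. Tightness of the Sample Complexity Bound

Our aim is to hide an arbitrary heavy tailed variable inside a factorized input. The following object makes this possible. Let $\Sigma=\mathbb F_2^c$. The *support* of a word $z\in\Sigma^V$ is $\{v:z_v\ne0\}$.

**Definition 3 (Connected code).** A linear subspace $\mathcal D\subseteq\Sigma^V$ is *connected* in $G$ if the support of each of its nonzero words induces a connected subgraph.

**Lemma 7.** *If $\mathcal D$ is connected in $G$, then every law on $\Sigma^V$ that is invariant under translations by $\mathcal D^\perp$ factorizes over $G$.*

*Proof.* Let $\phi(z)=\mathbb E(-1)^{\langle z,X\rangle}$. If $z\notin\mathcal D$, translation by some element of $\mathcal D^\perp$ reverses the sign of this character, so $\phi(z)=0$.

By Fourier inversion, it is enough to prove $\phi(y+z)=\phi(y)\phi(z)$ whenever $y$ and $z$ have separated supports. This is clear if either word is zero. Otherwise $y+z$ has disconnected support, so $y+z\notin\mathcal D$. By linearity, at least one of $y,z$ is also outside $\mathcal D$, and both sides vanish. ∎

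The entropy cost of this invariance is the codimension of $\mathcal D$. We therefore need connected codes of small codimension in sparse graphs.

**Lemma 8.** *Let $k\ge32$ be an integer, let $c=\lceil\log k\rceil+9$, and let $L$ be a positive multiple of $64k$. There are a graph on $[L]$ of degree at most $200ck$ and a code $\mathcal D\subseteq\Sigma^L$ connected in it, of codimension at most $16cL/k$. Every nonzero word of $\mathcal D$ has more than $L/(64k)$ nonzero components.*

*Proof.* Put $M=L/k$ and $s_0=M/64$.

*Step 1: detecting one symbol.* There are linear forms $a_1,\dots,a_{8c}$ on $\Sigma$ such that more than $2c$ of them equal 1 on each nonzero symbol. Indeed, for uniformly random forms, Hoeffding's inequality and a union bound give failure probability at most $2^ce^{-c}<1$.

*Step 2: avoiding collisions.* Choose independent uniformly random maps $g_1,\dots,g_{8c}:[L]\to[M]$. For a set $T$ of size $1\le s\le s_0$, call $(i,v)\in[8c]\times T$ a *repeat* if $g_i(v)=g_i(u)$ for some smaller $u\in T$.

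When the values are exposed in order, each pair is a repeat with conditional probability at most $s/M$. The probability that some set of size $s$ has at least $cs$ repeats is therefore at most

$$\binom Ls\binom{8cs}{cs}\left(\frac sM\right)^{cs}\le\left[\frac{eL}s\left(\frac{8es}M\right)^c\right]^s\le\left(16e^2k\,2^{-c}\right)^s\le4^{-s}.$$

Here we used $8es/M<1/2$ for $c-1$ of the factors, and then $2^c\ge512k$. These probabilities sum to less than 1. Fix maps for which every such $T$ has fewer than $cs$ repeats.

*Step 3: the code.* Split every fiber of each $g_i$ into as few *blocks* of size at most $k$ as possible. Each $g_i$ yields at most $M+L/k=2M$ blocks. Let $\mathcal D$ consist of the words satisfying

$$\sum_{v\in P}a_i(z_v)=0\qquad\text{for every }i\text{ and every block }P\text{ of }g_i.\tag{5}$$

There are at most $16cM$ equations, which gives the codimension bound.

Suppose that $z$ has support $T$ of size $1\le s\le s_0$. A fiber containing $j\ge2$ vertices of $T$ produces $j-1\ge j/2$ repeats. So there are fewer than $2cs$ pairs $(i,v)$ for which $v$ shares its $g_i$-fiber with another vertex of $T$.

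Some $v\in T$ therefore shares its fiber for fewer than $2c$ indices. By Step 1, there is an $i$ for which $a_i(z_v)=1$ and $v$ is the only vertex of $T$ in its fiber. This violates (5). Hence every nonzero word of $\mathcal D$ has support larger than $s_0$.

*Step 4: the graph.* Make every block a clique, which contributes degree at most $8ck$. Then choose $90ck$ independent uniform permutations $\pi$ and add all edges $\{v,\pi(v)\}$, discarding loops. The total degree is at most $188ck$.

For disjoint sets $T,T'$ of size $s_0$, one permutation satisfies $\pi(T)\cap T'=\emptyset$ with probability at most $e^{-s_0/(64k)}$. Since $64ek<2^c$, the probability that some such pair is separated is at most

$$(64ek)^{2s_0}e^{-90cs_0/64}\le\left(4e^{-90/64}\right)^{cs_0}<1.$$

Fix permutations for which no such pair is separated.

*Step 5: connectivity.* Let $z\in\mathcal D$, and let $T$ be a connected component of its support. Every block is a clique, so it meets at most one component. The word that equals $z$ on $T$ and zero elsewhere therefore satisfies (5), and Step 3 gives $|T|>s_0$. Two different components would be separated, contradicting Step 4. ∎

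Given $\Delta\ge2$, take the largest $k\ge32$ with $200k(\lceil\log k\rceil+9)\le\Delta$, and set $r_\Delta=16/k$. If there is no such $k$, set $r_\Delta=1$. In both cases

$$r_\Delta=O(\ln\Delta/\Delta).$$

**Theorem 9 (Universal embedding).** *Let $\Delta\ge2$ and $r=r_\Delta$. For arbitrarily large $n$ there are a graph $G$ of degree at most $\Delta$ and an invertible linear map*

$$\Phi:\mathbb F_2^{(1-r)n}\times\mathbb F_2^{rn}\to\Sigma^L,\qquad|\Sigma|\le\Delta,$$

*such that $\Phi(W,U)$ factorizes over $G$ for every random vector $W$ and an independent uniform $U$.*

*Proof.* If $r=1$, take independent uniform bits and the empty graph. Otherwise use Lemma 8 with $n=cL$, noting that $|\Sigma|\le1024k\le\Delta$. A subspace of a connected code is connected, so we may assume that $\mathcal D$ has codimension exactly $rn$. Choose $\Phi$ to map $\{0\}\times\mathbb F_2^{rn}$ onto $\mathcal D^\perp$, and apply Lemma 7. ∎

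When $r<1$, the Fourier transform of the embedded input vanishes on all nonzero words with support of size at most $L/(64k)$. So any $L/(64k)$ of its components are exactly independent and uniform, whatever the law of $W$.

We now embed a heavy tailed distribution of the kind used by Hafez-Kolahi et al.

**Theorem 10 (The worst-case exponent).** *For every $\Delta\ge2$ and $\epsilon\in(0,1)$,*

$$\frac1{\epsilon+(1-\epsilon)r_\Delta}\le\alpha(\Delta,\epsilon)\le\frac1{\epsilon+(1-\epsilon)p_\Delta}.$$

*Both $p_\Delta$ and $r_\Delta$ are $\Theta(\ln\Delta/\Delta)$, with absolute constants. The lower bound uses at most $H/\epsilon$ components, each taking at most $\Delta$ values.*

*Proof.* The upper bound is Theorem 5. For the lower bound, fix $\theta\in(\epsilon,1)$. In Theorem 9, let $W$ be drawn uniformly with probability $\theta$, and set to zero otherwise. Then $X=\Phi(W,U)$ is a mixture of the uniform law on all $2^n$ inputs and the uniform law on $2^{rn}$ of them. Its entropy satisfies

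$$0\le H-\big(\theta+(1-\theta)r\big)n\le1.$$

In particular, $L\le n\le H/\epsilon$, and the sequence is subexponential.

Every set $\Omega$ misses mass at least $\theta(1-|\Omega|2^{-n})$. Consequently,

$$N^*(\epsilon)\ge K(\epsilon)\ge(1-\epsilon/\theta)\,2^n.$$

Let $n\to\infty$, and then let $\theta$ decrease to $\epsilon$. ∎

As $\epsilon\to0$, a degree of order $\epsilon^{-1}\ln(1/\epsilon)$ is thus necessary and sufficient for the exponent to have order $H/\epsilon$. By the last part of Lemma 1, the lower bound with $2\epsilon$ in place of $\epsilon$ also applies to the error of every learning algorithm.

The same tools describe whole learning curves. Apart from normalization, factorization restricts essentially only the ratio between the two ends of the curve.

**Corollary 11.** *Let $f:[0,1]\to(0,\infty)$ be continuous and nonincreasing, with $\int_0^1f=1$. If $f(1)\ge r_\Delta f(0)$, then some subexponential sequence of $\Delta$-factorized inputs satisfies*

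$$\frac{\log N^*(\epsilon)}H\to f(\epsilon)\qquad\text{for every }\epsilon\in(0,1).$$

*If $f(1)<p_\Delta f(0)$, there is no such sequence.*

*Proof.* Suppose first that $g=f/f(0)$ takes values in $[r_\Delta,1]$. Draw $\tau$ uniformly from $[0,1]$ and put $j=\lceil ng(\tau)\rceil$. Let the first $j-r_\Delta n$ bits of $W$ be uniform and the others zero.

Given $j$, the input $\Phi(W,U)$ is uniform on a subspace of dimension $j$, and these subspaces are nested. Hence $H=n/f(0)+O(\log n)$. For $\epsilon<\theta<1$, the events $\tau\le\theta$ and $\tau\ge\epsilon$ give the two sides of

$$(1-\epsilon/\theta)\,2^{ng(\theta)}\le K(\epsilon)\le2^{ng(\epsilon)+1}.$$

Continuity of $g$ and Lemma 1 yield the stated limit.

Conversely, if the limit holds, then (3) and Lemma 1 give $p_\Delta f(2\epsilon)\le f(1-\epsilon)$ for all $\epsilon<1/2$. Let $\epsilon\to0$. ∎

## 6. Embedding into Binary Inputs

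Replace each symbol in Theorem 9 by its $c$ bits, and join two bits when they belong to the same symbol or to adjacent symbols. The resulting binary input factorizes over a graph of degree $O(k\log^2k)$. Thus the embedding, and the lower bound in Theorem 10, hold for binary inputs with

$$r=O(\ln^2\Delta/\Delta).$$

No other invertible embedding can remove the additional logarithm.

**Theorem 12.** *Let $d=\Delta+1\ge2$, and let $L$ be sufficiently large in terms of $\Delta$. Let $G$ have degree at most $\Delta$, and let $\Phi:\mathbb F_2^{L-m}\times\mathbb F_2^m\to\mathbb F_2^L$ be any bijection. If $\Phi(W,U)$ factorizes over $G$ for every $W$ and an independent uniform $U$, then*

$$\frac mL\ge\frac{\ln^2d}{100\,d}.$$

*Proof.* Let $X_0=\Phi(0,U)$ and $\phi(z)=\mathbb E(-1)^{\langle z,X_0\rangle}$. Set $W$ to zero with probability $\theta$, and draw it uniformly otherwise. The Fourier coefficient of $\Phi(W,U)$ at $z\ne0$ is then $\theta\phi(z)$.

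For nonzero $y,z$ with separated supports, factorization gives $\theta\phi(y+z)=\theta^2\phi(y)\phi(z)$ for all $\theta\in[0,1]$. Therefore

$$\phi(y)\phi(z)=0.\tag{6}$$

Put $s=\lfloor L\ln d/(16d)\rfloor$, and let $a,a',b,b'$ be independent uniform $s$-tuples of vertices. Write $\bar a\in\mathbb F_2^L$ for the sum of the unit vectors indexed by $a$. Let $\Gamma(a,b)$ indicate that the vertex sets of $a$ and $b$ are separated. Define

$$\Pi=\Gamma(a,b)\Gamma(a,b')\Gamma(a',b)\Gamma(a',b'),\qquad Q=\mathbb E\big[\phi(\bar a+\bar a')^2\,\phi(\bar b+\bar b')^2\,\Pi\big].$$

We bound $Q$ from both sides.

By (6), the integrand vanishes unless $\bar a=\bar a'$ or $\bar b=\bar b'$. Each of these events requires $2s$ random vertices to be matched into equal pairs. There are $(2s-1)!!\le s^s$ matchings, so

$$Q\le2(s/L)^s.\tag{7}$$

For the other direction, let $X_0'$ be an independent copy of $X_0$, so that $\Pr(X_0=X_0')=2^{-m}$. For every real function $f$ on $s$-tuples,

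$$\mathbb E\big[\phi(\bar a+\bar a')^2f(a)f(a')\big]=\mathbb E_{X_0,X_0'}\Big(\mathbb E_af(a)(-1)^{\langle\bar a,X_0+X_0'\rangle}\Big)^2\ge2^{-m}\,\mathbb E[f(a)f(a')].$$

Apply this first to $a,a'$ with $b,b'$ fixed, and then with the roles exchanged. The result is $Q\ge2^{-2m}\,\mathbb E\Pi$.

Let $\beta$ be the fraction of vertices separated from all entries of $a$ and $a'$. Then $\mathbb E\beta\ge(1-d/L)^{2s}$. For $L\ge2d$, Jensen's inequality gives

$$\mathbb E\Pi=\mathbb E\beta^{2s}\ge(1-d/L)^{4s^2}\ge e^{-8s^2d/L}.$$

Comparing with (7), we obtain

$$(2m+1)\ln2\ge s\left(\ln\frac Ls-\frac{8sd}L\right)\ge\frac s4\ln d.$$

The last step uses $L/s\ge16d/\ln d\ge d^{3/4}$ and $8sd/L\le\frac12\ln d$. Since $128\ln2<100$, the claim follows for large $L$. ∎

## 7. Discussion

For inputs of subexponential size, factorization does improve the entropy bound. It replaces $\epsilon$ in the exponent by $\epsilon+(1-\epsilon)\,\Theta(\ln\Delta/\Delta)$. It does not restore the heuristic value $2^H$, which needs a further assumption such as local generation or lattice geometry. The same conclusions hold when $X$ is a representation computed by an encoder fixed before the training set is drawn.

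Three points remain open. First, the constant multiplying $\ln\Delta/\Delta$ is not determined. Second, the lower-order term in Theorem 5 grows very quickly with $\Delta$, so that theorem is useful mainly when the degree is fixed and the entropy is large. Third, Theorem 12 concerns embeddings rather than individual distributions. For the worst-case exponent of binary inputs, our results place the correction to $\epsilon$ between orders $\ln\Delta/\Delta$ and $\ln^2\Delta/\Delta$, and do not close that gap.

## Appendix A. Proof of Proposition 6

It suffices to prove that $\imath(X)/H\to1$ in probability. Indeed, for fixed $\eta>0$, the set $\{\imath\le(1+\eta)H\}$ then has mass $1-o(1)$ and size at most $2^{(1+\eta)H}$. Also, every set $\Omega$ has mass at most $o(1)+|\Omega|2^{-(1-\eta)H}$. Hence $\log K(\epsilon)\sim H$ for every $\epsilon$, and Lemma 1 applies. In both cases the input is factorized with bounded degree, so $h(V)=O(H)$ by (1).

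**(a)** Let $D_u$ be the set of components that use latent variable $u$. Resampling this variable preserves the law of $X$ and changes only $X_{D_u}$. Thus $\imath(X)$ changes by the difference of two nonnegative variables, each distributed as $\imath(X)-\imath(X_{V\setminus D_u})$. At most $kL$ latent variables are used, so the Efron–Stein inequality and Lemma 2 give

$$\operatorname{Var}\imath(X)\le2k^2\ell\,h(V)+9k=o(H^2).$$

**(b)** Fix an integer $s>k$. Let $F$ consist of the sites having some coordinate congruent modulo $s$ to one of $j+1,\dots,j+k$. By averaging over $j$, we can arrange $h(F)\le(dk/s)h(V)$.

The remaining sites form at most $L$ mutually separated pieces, each of size at most $s^d$. By independence and Lemma 2, $\imath(X_{V\setminus F})$ has variance at most $2s^d\ell\,h(V)+9$. The difference $\imath(X)-\imath(X_{V\setminus F})$ is nonnegative and has mean at most $h(F)$. Therefore

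$$\mathbb E|\imath(X)-H|\le\sqrt{2s^d\ell\,h(V)+9}+\frac{2dk}s\,h(V).$$

Divide by $H$, pass to the limit along the sequence, and then let $s\to\infty$. ∎
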